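# A SQUARE-ROOT LAW FOR STATIONARY PLANS IN POSITIVE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A *positive problem* has a Borel set $S$ of states, a Borel set $A$ of acts, a Borel law of motion $q(\cdot\mid s,a)$, and a bounded Borel reward $r(s,a,s')\ge 0$. A *plan* $\pi$ picks each day's act, possibly at random, in the light of the history so far. Write $r_n(\pi)(s)$ for the expected reward on day $n$ starting from $s$, and put $I(\pi)=\sum_1^\infty r_n(\pi)$ and $v=\sup_\pi I(\pi)$. We assume throughout that $v$ is finite at every state. Plans are universally measurable unless they are called Borel; the two classes give the same $v$.

The *stationary* plan $f^{(\infty)}$ uses the act $f(s)$ at every visit to $s$. A *randomized stationary* plan draws its act from a distribution that depends on the current state alone.

The *shortfall* of $\pi$ after $n$ days is

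$$R_n(\pi)=v-\sum_{k=1}^n r_k(\pi),\qquad n\ge0. \tag{1}$$

Thus $\pi$ is optimal at $s$ exactly when $R_n(\pi)(s)\to0$. In a *goal problem* the only reward is one dollar, paid on the day $T$ when an absorbing goal is entered. If $v(s)=1$, the shortfall from $s$ is $P(T>n)$.

Blackwell [3] asked what is lost by using only stationary plans. The classical answers say that income is not lost.

RESULT (i) (Blackwell [3]). *If $p$ is a probability on $S$ with $\int v\,dp<\infty$, stationary plans bring $\int I\,dp$ arbitrarily close to $\int v\,dp$.*

For bounded $v$ the approximation can be made uniform when $S$ is countable [11], and uniform outside a $p$-null set in general [7]. The null set cannot be removed [5].

RESULT (ii) (Blackwell [4] for countable $S$, Orkin [10] in general). *If there is an optimal plan, then for every $p$ some stationary plan is optimal at $p$-almost every state.*

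Result (ii) settles the last question of [3], up to a null set. It does not say how long the stationary plan makes you wait for the income. We show that forgetting the past does cost time, and we find the cost.

Call $H:[0,\infty)\to[0,\infty)$ a *rate* if it is continuous, concave and nondecreasing, with $H(0)=0$. Say that $\pi$ *has rate $H$ at $s$* if $R_n(\pi)(s)=O(e^{-H(n)})$. This covers exponential, stretched exponential, polynomial and arbitrarily slow convergence. A bounded $H$ allows plans that are only nearly optimal. The best constant available with unlimited memory is

$$K(s)=\inf_\pi\ \sup_{n\ge0}\ e^{H(n)}R_n(\pi)(s). \tag{2}$$

THEOREM 1. *Let $H$ be a rate and $0<\theta<\frac12$. In every positive problem with finite $v$ there is a stationary plan $f^{(\infty)}$ such that*

$$R_n(f^{(\infty)})(s)\le\frac{2K(s)}{1-2\theta}\,e^{-\theta H(n)}\qquad\text{for all } s,n. \tag{3}$$

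*More generally, if $\lambda>0$ and $0<\theta<1/(1+\lambda)$, there is a stationary plan such that*

$$R_n(f^{(\infty)})(s)\le\frac{2e^{\theta H(1+\lambda)}K(s)}{1-(1+\lambda)\theta}\,e^{-\theta H(\lambda n)}\qquad\text{for all } s,n. \tag{4}$$

*The function $f$ is universally measurable, and can be taken Borel when $A$ is finite.*

So one stationary plan comes close to the square root of the bound $e^{-H(n)}$, at all states and on all days at once. Apart from $K(s)$, the constants do not depend on the problem.

The square root is really lost. Recall that $H$ is *regularly varying of index $\gamma$* if $H(xt)/H(t)\to x^\gamma$ as $t\to\infty$, for every $x>0$. Put

$$c(\gamma)=\gamma^\gamma(1-\gamma)^{1-\gamma}=\sup_{\lambda>0}\frac{\lambda^\gamma}{1+\lambda},\qquad 0\le\gamma\le1, \tag{5}$$

with $0^0=1$.

THEOREM 2. *Let the rate $H$ be regularly varying of index $\gamma$, where $0<\gamma<1$. There is a goal problem with countably many states and two acts, and a state $s_0$, with the following properties. A plan that remembers only the preceding state has rate $H$ at $s_0$. Every randomized stationary plan $\sigma$ satisfies*

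$$\limsup_{n\to\infty}\frac{\log R_n(\sigma)(s_0)}{H(n)}\ge-c(\gamma). \tag{6}$$

For an unbounded rate $H$, let $\theta^*(H)$ be the supremum of the $\theta$ for which the following holds: in every positive problem with finite $v$, some stationary plan has rate $\theta H$ at each state where some plan has rate $H$.

THEOREM 3. *If $H$ is an unbounded rate, regularly varying of index $\gamma\in[0,1]$, then*

$$\theta^*(H)=\gamma^\gamma(1-\gamma)^{1-\gamma}. \tag{7}$$

*The minimum of $\theta^*(H)$ over all unbounded rates is $\frac12$, attained at $H(x)=\sqrt x$. Both statements remain true if randomized stationary plans are allowed.*

Thus polynomial and exponential rates survive with an arbitrarily small loss in the exponent, while in general $e^{-\sqrt n}$ deteriorates to $e^{-\sqrt n/2}$. Theorem 1 also contains results (i) and (ii), as remark (1) shows.

It is familiar that linear and exponential utilities need no memory [8], and that other utilities can be handled by enlarging the state [1]. For finite problems, [14] compares stationary and nonstationary plans over one fixed horizon. We know of no earlier bound like (3), or of an earlier determination of the loss.

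The proofs borrow from two sources. The functions $W_t$ below play the part of the drift sequence of Tuominen and Tweedie [13], and (14) is a single drift inequality in the spirit of Douc, Fort, Moulines and Soulier [6]. From games on graphs comes the idea of following, at each state, the plan that is least in some order. So does the converse device of forcing an order on the player by offering choices between states. See Ohlmann [9] for both. What is new is the particular order (12), and the lemma showing that it cannot be improved.

## 2. Proofs

**Proof of theorem 1.** Put

$$\epsilon=\tfrac12\bigl(1-(1+\lambda)\theta\bigr),\qquad \alpha=1-\epsilon,\qquad \kappa=\alpha-\theta=\lambda\theta+\epsilon .$$

For $t=0,1,\ldots$ write $\psi(t)=e^{\alpha H(t)}$ and $\Delta H(t)=H(t+1)-H(t)$. Let $H(\infty)$ and $\psi(\infty)$ be the limits, possibly infinite, and agree that $\infty\cdot0=0$.

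The function $v$ is universally measurable and satisfies the optimality equation ([12]; [2], chapter 9). So, with $\bar r(s,a)=\int r(s,a,\cdot)\,dq(\cdot\mid s,a)$,

$$d(s,a)=v(s)-\bar r(s,a)-\int v\,dq(\cdot\mid s,a)\ge0 .$$

If $\pi$ begins at $s$ with the act $a$ and continues with $\pi'$, then

$$R_n(\pi)(s)=d(s,a)+\int R_{n-1}(\pi')\,dq(\cdot\mid s,a),\qquad n\ge1. \tag{8}$$

Define

$$J_t(\pi)=\psi(t)v+\sum_{n\ge1}\bigl(\psi(t+n)-\psi(t+n-1)\bigr)R_n(\pi). \tag{9}$$

This charges $\psi(t+n-1)$ for each dollar received on day $n$, and $\psi(\infty)$ for each dollar of $v$ never received. Substituting (8) and the definition of $d$ in (9) gives

$$J_t(\pi)(s)=\psi(t)\bar r(s,a)+\psi(\infty)d(s,a)+\int J_{t+1}(\pi')\,dq(\cdot\mid s,a). \tag{10}$$

We need universally measurable functions $W_t:S\to[0,\infty]$ and $f_t:S\to A$ with three properties.

(a) $W_t\ge\psi(t)v$.

(b) $W_0\le J_0(\pi)$ for every $\pi$.

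(c) Whenever $\Delta H(t)>0$ and $0<W_t(s)<\infty$,

$$\psi(\infty)d(s,f_t(s))+\int W_{t+1}\,dq(\cdot\mid s,f_t(s))\le e^{\epsilon\Delta H(t)}W_t(s). \tag{11}$$

Take $W_t=\inf_\pi J_t(\pi)$, so that (a) and (b) hold. Since $J_t(\pi)(s)$ is an average over the first act, the infimum may be restricted to plans whose first act at $s$ is not random. Let $f_t(s)$ be the first act of such a plan with $J_t(\pi)(s)\le e^{\epsilon\Delta H(t)}W_t(s)$. Then (10) gives (11).

To do this measurably we use two standard facts. The set of triples $(s,a,\mu)$, where $\mu$ is the law of the history under some plan that begins at $s$ with the act $a$, is Borel ([12], section 7). The infimum of a nonnegative Borel function over the sections of a Borel set is universally measurable, and has universally measurable $1/j$-minimizers for every $j$ ([2], propositions 7.47 and 7.50).

In (9), replace $v(s)$ by a real variable $z\ge0$, and $R_n(\pi)(s)$ by the positive part of $z$ minus the expected $n$-day income under $\mu$. The result is a Borel function of $(z,\mu)$. Minimize it over $(a,\mu)$ for each $(s,z)$, and then substitute $z=v(s)$. Compositions of universally measurable maps are universally measurable, so $W_t$ is. For $f_t(s)$, use the $1/j$-minimizer with the least $j$ such that $1/j\le(e^{\epsilon\Delta H(t)}-1)W_t(s)$. Where the conditions in (c) fail, use a fixed act.

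When $A$ is finite, $v$ is Borel ([3], theorem 3), and we use instead

$$W_t^0=\psi(t)v,\qquad W_t^{m+1}(s)=\min_a\Bigl[\psi(t)\bar r(s,a)+\psi(\infty)d(s,a)+\int W^m_{t+1}\,dq(\cdot\mid s,a)\Bigr].$$

These Borel functions increase with $m$, and by (10) they never exceed $J_t(\pi)$. Their limits $W_t$ satisfy the same recursion. Taking $f_t$ to be the first minimizing act gives (a), (b) and (c) with Borel functions.

Now let each state choose its own value of the clock $t$. Define

$$\Phi(s)=\inf_{t\ge0}\ e^{-\kappa H(t)}W_t(s). \tag{12}$$

By (a), the $t$-th term is at least $v(s)e^{\theta H(t)}$. Also

$$\sum_{n\ge1}\bigl(\psi(n)-\psi(n-1)\bigr)e^{-H(n)}\le\int_0^\infty\alpha e^{-\epsilon x}\,dx=\frac\alpha\epsilon ,$$

so (b) yields

$$v\le\Phi\le K/\epsilon. \tag{13}$$

Let $B$ be the set of states with $v(s)>0$ and $\Phi(s)<v(s)e^{\theta H(\infty)}$. For $s\in B$ the infimum in (12) is attained, because all late terms exceed $\Phi(s)$ by a fixed amount. Let $t(s)$ be the least minimizer. Then $v(s)e^{\theta H(t(s))}\le\Phi(s)$. Hence $H(t(s))<H(\infty)$, and concavity gives $\Delta H(t(s))>0$.

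Put $f(s)=f_{t(s)}(s)$ on $B$, and use a fixed act elsewhere. For $s\in B$ and $t=t(s)$, we have

$$W_t(s)=e^{\kappa H(t)}\Phi(s),\qquad W_{t+1}\ge e^{\kappa H(t+1)}\Phi,\qquad \psi(\infty)\ge e^{\kappa H(t+1)}e^{\theta H(\infty)}.$$

So (11) gives

$$e^{\theta H(\infty)}d(s,f(s))+\int\Phi\,dq(\cdot\mid s,f(s))\le e^{-\lambda\theta\Delta H(t)}\Phi(s). \tag{14}$$

Put $u_n=H(\lambda n+1)-H(\lambda+1)$. We show by induction that

$$R_n(f^{(\infty)})\le e^{-\theta u_n}\Phi. \tag{15}$$

For $n=0$ this follows from $v\le\Phi$ and $u_0\le0$. Off $B$ it follows from $R_n\le v$ and $u_n\le H(\infty)$. Let $n\ge1$, $s\in B$ and $t=t(s)$.

If $t>\lambda(n-1)$, subadditivity of $H$ gives $H(t)\ge u_n$. Hence

$$R_n(f^{(\infty)})(s)\le v(s)\le e^{-\theta H(t)}\Phi(s)\le e^{-\theta u_n}\Phi(s).$$

If $t\le\lambda(n-1)$, the interval $[t,t+1]$ lies to the left of $[\lambda(n-1)+1,\lambda n+1]$. Concavity then gives $\lambda\Delta H(t)\ge u_n-u_{n-1}$. By (8), the induction hypothesis and (14),

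$$R_n(f^{(\infty)})(s)\le e^{-\theta u_{n-1}}e^{-\lambda\theta\Delta H(t)}\Phi(s)\le e^{-\theta u_n}\Phi(s).$$

This proves (15), and (13) turns it into (4). When $\lambda=1$ the same induction works with $u_n=H(n)$, the two cases being $t\ge n$ and $t\le n-1$. That gives (3). ∎

The constant in theorem 2 comes from a fact about monotone functions.

LEMMA. *Let $0<\gamma<1$, and let $G$ be nondecreasing on $[0,\infty)$ with $0\le G(x)\le x^\gamma$. Define the image of an interval $[x,y]$, $0\le x<y$, to be*

$$[\,y^\gamma-G(y),\ y^\gamma-G(x)\,].$$

*Let $\Theta(L)$ be the supremum of the sum of the lengths of finitely many intervals whose images are pairwise disjoint and lie in $[0,L)$. Then for each $c>c(\gamma)$ there is an $L>0$ with $\Theta(L)>(L/c)^{1/\gamma}$.*

**Proof.** Suppose instead that $\Theta(L)\le(L/c)^{1/\gamma}$ for all $L$. The function $\Theta$ is nondecreasing and $\Theta(0)=0$. Put $P(x)=x^\gamma-G(x)$. Adding $[x,y]$ to a family whose images lie in $[0,P(y))$ shows that

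$$\Theta(L)\ge\Theta(P(y))+y-x\qquad\text{if } L>y^\gamma-G(x). \tag{16}$$

Define

$$M(x)=\sup_{z\le x}P(z),\qquad F(x)=x^\gamma-M(x),\qquad Z(x)=x+\int_0^{M(x)}\Theta'(L)\,dL .$$

Since $G$ is nondecreasing, $0\le M(y)-M(x)\le y^\gamma-x^\gamma$ for $x<y$. So $M$ and $F$ are nondecreasing and locally absolutely continuous, and they vanish at $0$. By the change of variables theorem, $Z$ is locally absolutely continuous and $Z'=1+\Theta'(M)M'$ almost everywhere, the product being $0$ where $M'=0$. We claim that

$$F'(x)Z'(x)\ge\gamma x^{\gamma-1}\qquad\text{almost everywhere.} \tag{17}$$

This is clear where $M'=0$. At almost every $x$ with $M'(x)>0$, the function $G$ is differentiable at $x$ and $\Theta$ is differentiable at $M(x)$. For the latter, recall that $M'$ vanishes almost everywhere on the preimage under $M$ of any null set.

Fix such an $x$. There $P$ is continuous and $M(z)<M(x)$ for $z<x$, so $P(x)=M(x)$. Since $P\le M$, the derivatives agree, and $G'(x)=F'(x)$. Apply (16) to $[x-\delta,x]$ with

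$$L=M(x)+G(x)-G(x-\delta)+\delta^2 ,$$

and let $\delta\to0$. We get $\Theta'(M(x))F'(x)\ge1$. Therefore $F'Z'\ge F'+M'$, which is (17). In particular $F(x)>0$ for $x>0$.

For $x>0$ write $\xi=M(x)/x^\gamma\le1$ and $\zeta=Z(x)/x-1\ge0$. Since $x\zeta\le\Theta(M(x))$, our supposition gives $c\zeta^\gamma\le\xi$. Thus $\zeta$ is bounded. By (5) with $\lambda=1/\zeta$,

$$\frac{\zeta}{1+\zeta}\le c(\gamma)\zeta^\gamma\le\frac{c(\gamma)}{c}\,\xi , \tag{18}$$

and this is trivial when $\zeta=0$.

Moreover $\xi$ is bounded away from $0$. Indeed, (16) applied to $[x,(1+\delta)x]$ with $L=M(x)+\delta x^\gamma$ gives $\delta x\le(L/c)^{1/\gamma}$. This says $\xi\ge c\delta^\gamma-\delta$, which is positive for a small fixed $\delta$. Consequently there is an $\eta\in(0,1)$ such that, for all $x>0$,

$$\frac{F(x)Z(x)}{x^{1+\gamma}}=(1-\xi)(1+\zeta)\le1-\Bigl(1-\frac{c(\gamma)}c\Bigr)\xi(1+\zeta)\le1-\eta. \tag{19}$$

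By (17), (19) and the inequality of the means,

$$\bigl(\log FZ^\gamma\bigr)'=\frac{F'}F+\gamma\frac{Z'}Z\ge2\sqrt{\frac{\gamma F'Z'}{FZ}}\ge\frac{2\gamma}{x\sqrt{1-\eta}}$$

almost everywhere. So $FZ^\gamma$ grows at least as fast as $x^{2\gamma/\sqrt{1-\eta}}$. But $F\le x^\gamma$ and $Z=O(x)$, so $FZ^\gamma=O(x^{2\gamma})$. This contradiction proves the lemma. ∎

**Proof of theorem 2.** *The problem.* It consists of $s_0$, the goal, and finite blocks numbered $k=1,2,\ldots$. The *vertices* of block $k$ form the set

$$V_k=\{(x,y):\ kx,\ ky\text{ are integers},\ x\ge0,\ x^\gamma\le y\le k\}.$$

Put $\delta_k=1/(2|V_k|+2)$. Choose a multiple $N_k$ of $k$ so large that, with $h_k=H(N_k)$,

$$H(xN_k)\le(x^\gamma+1/k)h_k\quad\text{for all }(x,y)\in V_k,\qquad 2^{-k}(\delta_k/2)^{2|V_k|}\ge e^{-h_k/k}. \tag{20}$$

Regular variation makes this possible, and $N_k\to\infty$.

From $s_0$ the system goes to the vertex $(0,0)$ of block $k$ with probability $p_k=2^{-k}e^{-h_k/k}$, and to the goal with the remaining probability. At a vertex $u=(x,y)$ of block $k$, chance selects among the following moves.

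- *Wait*, with probability $\delta_k$, provided $(x+1/k,y)\in V_k$. The system runs along a private chain of states and reaches that vertex $N_k/k$ days later.
- *Climb*, with probability $\delta_ke^{-h_k/k}$, provided $(x,y+1/k)\in V_k$. The system moves to that vertex.
- *Offer $w$*, with probability $\delta_k$ for each $w\in V_k$ other than $u$. The system moves to a state labelled by the unordered pair $\{u,w\}$.

With the remaining probability, which is at least $\frac12$, the system goes to the goal. At $\{u,w\}$ one act leads to $u$ and the other to $w$. At all other states the two acts have the same effect. Every plan reaches the goal with probability one, so the shortfall from $s_0$ is $P(T>n)$.

*A fast plan.* Let $\pi$ decline every offer: at $\{u,w\}$ it returns to the vertex it has just left. Consider a run that enters block $k$, makes a specified sequence of $m$ moves ending at $(x,y)$, and then goes to the goal. It contains $kx$ waits and $ky$ climbs. So its probability is at most $p_k\delta_k^me^{-h_ky}$, and $T\le xN_k+2m+2$. By subadditivity and (20),

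$$H(T)\le(y+1/k)h_k+H(2m+2).$$

There are at most $(|V_k|+1)^m$ such sequences. Hence

$$E_\pi\bigl[e^{H(T)};\ \text{block }k\text{ is entered}\bigr]\le2^{-k}\sum_{m\ge0}2^{-m}e^{H(2m+2)}. \tag{21}$$

The series converges because $H(n)=o(n)$. Thus $E_\pi e^{H(T)}<\infty$, and $\pi$ has rate $H$ at $s_0$.

*Stationary plans.* Fix a randomized stationary plan $\sigma$. Make $V_k$ a directed graph with three kinds of edges: waits, of cost $0$; climbs, of cost $1/k$; and *jumps* $u\to w$, of cost $0$, present when $\sigma$ chooses $w$ at $\{u,w\}$ with probability at least $\frac12$. Take any path from $(0,0)$ with at most $2|V_k|$ edges and cost at most $L$. By (20), the probability that $\sigma$, started at $s_0$, enters block $k$ and follows this path is at least

$$p_k(\delta_k/2)^{2|V_k|}e^{-h_kL}\ge e^{-h_k(L+2/k)}. \tag{22}$$

Let $b_k(u)$ be the least cost of a path from $(0,0)$ to $u$. Climbing and then waiting shows that $b_k(x,y)\le y$. The essential observation is that

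$$b_k(u)>b_k(w)\quad\text{implies that } u\to w\text{ is a jump.} \tag{23}$$

Otherwise $w\to u$ would be a jump, and then $b_k(u)\le b_k(w)$.

For real $x\ge0$, let $x_k$ be $x$ rounded up to a multiple of $1/k$, and let $\hat x_k$ be $x_k^\gamma$ rounded up in the same way. For large $k$ the point $(x_k,\hat x_k)$ is a vertex, and we put

$$G_k(x)=\hat x_k-b_k(x_k,\hat x_k)\in[0,\hat x_k].$$

If $x<y$, one can climb from $(x_k,\hat x_k)$ to $(x_k,\hat y_k)$ and then wait until $(y_k,\hat y_k)$. Hence

$$\hat y_k-G_k(y)=b_k(y_k,\hat y_k)\le b_k(x_k,\hat y_k)\le\hat y_k-G_k(x). \tag{24}$$

In particular $G_k$ is nondecreasing. By Helly's selection theorem, along some subsequence $G_k$ converges at every point to a nondecreasing $G$ with $0\le G(x)\le x^\gamma$. From now on $k$ runs through this subsequence.

Fix $c>c(\gamma)$. The lemma provides $L>0$, a number $\ell>(L/c)^{1/\gamma}$, and finitely many intervals whose lengths sum to more than $\ell$ and whose images are pairwise disjoint subsets of $[0,L)$. To each of these intervals $[x,y]$ associate the *segment* of waits from $(x_k,\hat y_k)$ to $(y_k,\hat y_k)$. It takes $(y_k-x_k)N_k$ days.

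Along a segment $b_k$ is nonincreasing. By (24), its values there lie in any prescribed neighborhood of the image of $[x,y]$, once $k$ is large. So for large $k$ the segments carry disjoint ranges of values of $b_k$, all below $L$. List them from the highest range to the lowest.

Now take a cheapest simple path from $(0,0)$ to the start of the first segment, and run along that segment. By (23) we can jump to the start of the second, run along it, and so on to the last. The segments are disjoint, so the whole path has at most $2|V_k|$ edges. Its cost is less than $L$, and for large $k$ it takes more than $\ell N_k$ days. With $n_k=\lfloor\ell N_k\rfloor$, (22) gives

$$R_{n_k}(\sigma)(s_0)\ge e^{-h_k(L+2/k)}. \tag{25}$$

Since $H(n_k)/h_k\to\ell^\gamma$, the left side of (6) is at least $-L/\ell^\gamma>-c$. Let $c$ decrease to $c(\gamma)$. ∎

**Proof of theorem 3.** Let $H$ have index $\gamma$. Then $H(\lambda n)/H(n)\to\lambda^\gamma$. So the plan in (4) has rate $\theta'H$ wherever $K<\infty$, for every $\theta'<\theta\lambda^\gamma$. By (5), $\theta^*(H)\ge c(\gamma)$.

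For $0<\gamma<1$, theorem 2 gives the reverse inequality, even for randomized stationary plans. For $\gamma=0$ or $1$ we have $c(\gamma)=1$. The reverse inequality then follows from a goal problem with one act in which $P(T>n)=e^{-H(n)}$.

Finally, (3) gives $\theta^*(H)\ge\frac12$ for every unbounded rate, and $c(\frac12)=\frac12$. ∎

## 3. Remarks

(1) Results (i) and (ii) follow from (3).

For (i), fix $\delta\in(0,1)$. Let $S_m$ be the set where $v=0$ or some plan has $R_m<\delta v$. These sets increase to $S$. With $H(x)=\min(x/m,\log(1/\delta))$ we have $K\le ev$ on $S_m$. Taking $\theta=\frac14$ gives $I(f^{(\infty)})\ge(1-4e\delta^{1/4})v$ on $S_m$. Now take $\delta$ small and $m$ large.

For (ii), let $\pi$ be optimal. Choose $0=n_0<n_1<\cdots$ with nondecreasing gaps, so that $p\{R_{n_j}(\pi)>e^{-j}\}\le2^{-j}$. Let $H$ be piecewise linear with $H(n_j)=j$. By the Borel–Cantelli lemma $K<\infty$ almost everywhere, so the plan in (3) is optimal almost everywhere.

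In both cases $f$ can be made Borel by changing it on a set that the process started from $p$ almost surely avoids.

(2) Suppose that every state has an optimal plan of rate $H$, for one unbounded rate $H$, however slow. The constants may depend on the state. Then theorem 1 gives a stationary plan that is optimal at *every* state. This answers the last question of [3] with no exceptional set, under that hypothesis and with $f$ universally measurable (Borel for finite $A$). We make no claim about the case in which there is no common rate.

(3) The bound $1/(1+\lambda)$ in (4) is best possible for every $\lambda$. Take $H(x)=x^\gamma$ with $\gamma=\lambda/(1+\lambda)$. Then $\lambda^\gamma/(1+\lambda)=c(\gamma)$, so a larger $\theta$ would contradict theorem 2.

(4) The exponent $\frac12$ is already best possible among finite problems, if the constant is to be independent of the problem. Take $H(x)=\sqrt x$, and keep only block $k$ of the example, entered with probability $p_k$. By (21), $K(s_0)$ is bounded in $k$. Suppose each of these finite problems had a randomized stationary plan satisfying (3) with some fixed $\theta>\frac12$ and some fixed constant. Together these plans would form one $\sigma$. The path behind (25) lies in a single block, so it would contradict the supposed bound for some large $k$.

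(5) Concavity cannot simply be dropped. Let $H\ge0$ be nondecreasing with $H(n)/n\to\infty$. From $s_0$ move to a state $z_k$ with probability $2^{-k}$, $k\ge1$. At $z_k$ you may *walk*, reaching the goal in exactly $k$ days. Or you may *try*, staying at $z_k$ with probability $e^{-H(k+2)}$ and reaching the goal otherwise.

Trying once and then walking gives $Ee^{H(T)}\le e^{H(2)}+1$. A randomized stationary plan that never tries has $R_n\ge2^{-n}$. One that tries with probability $\beta>0$ at some $z_k$ has $R_n\ge2^{-k}(\beta e^{-H(k+2)})^{n-1}$. So no such plan converges faster than exponentially, and no positive power of $e^{-H(n)}$ is retained.

(6) For unbounded rates that are not regularly varying we have proved only that $\frac12\le\theta^*(H)\le1$. We have not determined the exponent that replaces $c(\gamma)$ when a fixed finite number of memory states is allowed.
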